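\documentclass[11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\ind}{\mathbf{1}}
\newcommand{\cst}{\mathbf{0}}
\newcommand{\Vac}{\operatorname{Vac}}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\FF}{\mathbb{F}}

\title{\Large\scshape Isometries of normalized information-based divergences}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\it Abstract}
\begin{center}
{\small\begin{minipage}{12cm}
We determine the transformations of categorical random vectors that leave an
information-based divergence unchanged, without assuming surjectivity or any
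algebraic structure. For the normalized entropy distance, the normalized
information distance, and the normalizations of the mutual information by
weighted power means, the answer is the same: each vector is replaced by a
sample of $n$ independent observations of it, for one integer $n$. For the
entropy and information distances themselves, the sample size may be random,
with mean one. Both results rest on a qualitative theorem: on finitely valued
vectors, sampling is the only operation that respects pairing and
independence.
\end{minipage}}
\end{center}

\noindent{\it Keywords and phrases}. Entropy distance, information distance,
normalized mutual information, isometry, independence, sampling.

\section{Introduction}

Shannon \cite{Sh} observed that discrete random vectors, taken up to
relabelling, form a metric space under the sum of the two conditional
entropies. This \emph{entropy distance} is also known as the Rokhlin metric
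\cite{Ro}. Replacing the sum by the maximum gives the Shannon counterpart of
the \emph{information distance} of \cite{Be}. Both have normalized versions
\cite{Ra,Ho,LV}, which are common tools for comparing clusterings \cite{VEB}.

Coeurjolly, Drouilhet and Robineau \cite{CDR} placed these four distances in
one family. Their \emph{information-based divergences} are of the form $C-I$,
and their normalized divergences of the form $1-I/C$, where $I$ is the mutual
information and $C$ is a complexity term, typically a weighted mean of the two
marginal entropies. They study triangular inequalities, and use the divergences
to rank predictors and to detect redundancy.

Such procedures see random vectors only through their pairwise divergences. We
may therefore ask how much these numbers retain: \emph{which transformations of
random vectors preserve all of them?} A measure-preserving change of the
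underlying space does so. For a homogeneous normalization there is a second
example. Draw $n$ individuals independently and replace each vector by the list
of its $n$ observed values. All entropies are multiplied by $n$, and the
normalized divergence does not move. We prove that there is no other example.
In particular, the pairwise values of the normalized information distance
determine all joint distributions up to replication, and no construction plays
the role of half a sample. For the non-normalized distances, one may instead
announce a random sample size of mean one, and this is again the only
possibility.

Let us situate these results. They are analogous to Wigner's theorem on maps
preserving transition probabilities, and to its refinement by Uhlhorn
\cite{Uh}. On the geometry of information distances, Hutter \cite{Hu} and Hou
\cite{Hou} decide whether certain metric spaces embed in the algorithmic
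information distance; this is a question of existence, whereas we classify
embeddings. Chen, Rubin and Vitale \cite{CRV} show that an atomless probability
is determined by its pairs of independent events. The closest work is that of
Li \cite{Li}, who expresses functional dependence, uniformity and many
distributions by first-order formulae in the independence relation. These
formulae contain universal quantifiers. They are thus respected by bijections,
a fact we use in Section~\ref{sec-bij}, but not by embeddings: sampling already
changes the distributions. We also use a characterization of uniformity due to
Zhang and Yeung \cite{ZY}. To our knowledge, the isometric embeddings have not
been determined before for any of these divergences, including the entropy
distance.

Section~\ref{sec-def} presents the divergences and the sampling maps.
Section~\ref{sec-qual} characterizes sampling by two qualitative properties
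(Theorem~\ref{th-qual}). Section~\ref{sec-iso} classifies the isometries of the
normalized and non-normalized divergences (Theorems~\ref{th-nib}
and~\ref{th-ib}) and applies this to the examples. Section~\ref{sec-bij} treats
bijections, for which the complexity term may be arbitrary.

\section{Information-based divergences and sampling maps}\label{sec-def}

\subsection{Notation}

Throughout, $(\Omega,P)$ is a standard probability space without atoms, and
$(\Omega',P')$ is an arbitrary probability space. Null sets are ignored and
$\log$ is the natural logarithm. The \emph{cells} of a discrete random vector
$X$ are the events $\{X=x\}$ of positive probability. We write $X\preceq Y$ if
$X$ is a function of $Y$, $X\sim Y$ if they have the same cells, and $X\perp Y$
if they are independent.

Let $\Gamma$ be the set of discrete random vectors on $\Omega$ with finite
entropy, modulo $\sim$. The class of the constants is $\cst$, we set
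$\Gamma_+=\Gamma\setminus\{\cst\}$, and $\Gamma_f$ is the set of vectors with
finitely many cells. The sets $\Gamma'$ and $\Gamma'_+$ are defined likewise on
$\Omega'$. A \emph{coin} is a random variable uniform on $\FF_2=\{0,1\}$, and
coins are added modulo~$2$.

The entropy and information distances are
\[
D^E(X,Y)=H(X|Y)+H(Y|X),\qquad D^I(X,Y)=\max\big(H(X|Y),H(Y|X)\big).
\]
Dividing them by $H(X,Y)$ and $\max(H(X),H(Y))$ respectively gives $d^E$ and
$d^I$. We have $|H(X)-H(Y)|\le D^E(X,Y)$ and
\begin{equation}\label{eq-between}
D^E(X,Z)+D^E(Z,Y)-D^E(X,Y)=2H(Z|X,Y)+2I(X;Y|Z).
\end{equation}

Since $\Omega$ has no atoms, it carries a uniform variable on $[0,1]$
independent of any given discrete vector. This has the following consequence.
\begin{itemize}
\item[(F)] If $Y\in\Gamma_f$ is independent of a discrete vector $Z$, there are
a uniform variable $\zeta\perp Z$ and a partition of $[0,1]$ into intervals
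$J_y$ such that $\{Y=y\}=\{\zeta\in J_y\}$.
\end{itemize}
Indeed, take $|J_y|=P(Y=y)$ and $\zeta=\inf J_Y+|J_Y|\eta$, with $\eta$ uniform
and independent of $(Y,Z)$. By truncation, $\Gamma_f$ is dense in
$(\Gamma,D^E)$. By (F) and Fano's inequality, so is the set of functions of
finitely many independent coins.

\subsection{Definitions and examples}

In \cite{CDR}, a complexity term is a symmetric function $C(X,Y)\ge I(X;Y)$
with equality exactly when $X\sim Y$. It defines the IB-divergence $C-I$ and
the NIB-divergence $1-I/C$. Until Section~\ref{sec-bij}, we take for $C$ a mean
of the marginal entropies.

\begin{definition}
A \emph{mean} is a continuous symmetric function $\mu$ on $[0,\infty)^2$ with
$\min\le\mu\le\max$. On $\Gamma$ and on $\Gamma_+$ respectively, we set
\[
\Delta^\mu(X,Y)=\mu(H(X),H(Y))-I(X;Y),\qquad
\delta^\mu(X,Y)=1-\frac{I(X;Y)}{\mu(H(X),H(Y))}.
\]
\end{definition}

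The choice $\mu=\min$ does not separate points. We keep away from it by one of
the following assumptions, of which the second is the stronger.
\begin{itemize}
\item[] \textbf{[M1]} For some $\kappa\in(0,1]$,
$\ \mu(m,M)\ge m+\kappa\min(M-m,m)$ whenever $m\le M$.
\item[] \textbf{[M2]} For some $\kappa\in(0,1]$,
$\ \mu(m,M)\ge m+\kappa(M-m)$ whenever $m\le M$.
\end{itemize}
Assumption \textbf{[M2]} amounts to $\kappa D^I\le\Delta^\mu\le D^I$, which is
the property [P3bis] of \cite{CDR}.

The main examples of \cite{CDR} are, for $0\le\alpha<1$ and $m\le M$,
\begin{equation}\label{eq-mean}
\mu(m,M)=g^{-1}\big(\alpha g(m)+(1-\alpha)g(M)\big),
\end{equation}
with $g(x)=x$, $\sqrt x$, $\log x$ and $1/x$. The corresponding complexity
terms are denoted by $C^{S,\alpha}$, $C^{R,\alpha}$, $C^{P,\alpha}$ and
$C^{D,\alpha}$. Assumption \textbf{[M1]} holds whenever $g$ is a power or the
logarithm. Indeed, $\mu$ is then homogeneous and $t\mapsto\mu(1,t)$ has a
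continuous positive derivative on $[1,\infty)$, whose minimum over $[1,2]$
serves as $\kappa$. Assumption \textbf{[M2]} holds with $\kappa=1-\alpha$ when
$g$ is convex and increasing, by Jensen's inequality. It holds with
$\kappa=(1-\alpha)^2$ for $C^{R,\alpha}$, since $\sqrt{mM}\ge m$.

The value $\alpha=0$ gives $D^I$ and $d^I$. The distances $D^E$ and $d^E$ are
covered as well, because they are increasing functions of the divergences
associated with $C^{S,1/2}$:
\begin{equation}\label{eq-ES}
D^E=2\Delta^{S,1/2},\qquad d^E=\frac{2\delta^{S,1/2}}{1+\delta^{S,1/2}}.
\end{equation}

\subsection{Concept of isometry}

When a map $\Phi$ is given, we write $X'$ for $\Phi(X)$. An \emph{isometry of}
$\Delta^\mu$ is a map $\Phi:\Gamma\to\Gamma'$ such that
$\Delta^\mu(X',Y')=\Delta^\mu(X,Y)$ for all $X,Y$. An \emph{isometry of}
$\delta^\mu$ is a map $\Phi:\Gamma_+\to\Gamma'_+$ such that
$\delta^\mu(X',Y')=\delta^\mu(X,Y)$ for all $X,Y$. We use this word even when
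the triangular inequality fails, and we do not require $\Phi$ to be onto.

\begin{definition}
A map $\Phi$ is a \emph{sampling map of size} $n\ge0$ if there are independent
random points $T_1,\dots,T_n:\Omega'\to\Omega$, each of law $P$, such that
\[
X'\sim(X\circ T_1,\dots,X\circ T_n)\qquad\text{for all }X.
\]
It is a \emph{randomized sampling map with index} $W\in\Gamma'$ if
$W\preceq X'$ for all $X$ and if, conditionally on each cell of $W$, it is a
sampling map. Its size $N$ is then a function of $W$.
\end{definition}

For a randomized sampling map with $\EE N<\infty$, we have
\begin{equation}\label{eq-rand}
H(X')=H(W)+\EE N\cdot H(X),\qquad I(X';Y')=H(W)+\EE N\cdot I(X;Y).
\end{equation}
A sampling map also has the two following qualitative properties.
\begin{itemize}
\item[] \textbf{[Q1]} It respects pairing: $(X,Y)'\sim(X',Y')$.
\item[] \textbf{[Q2]} It respects independence: $X\perp Y$ implies
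$X'\perp Y'$.
\end{itemize}

\section{Maps respecting pairing and independence}\label{sec-qual}

In this section, $\Phi:\Gamma_f\to\Gamma'$ satisfies \textbf{[Q1]} and
\textbf{[Q2]}. It then preserves the order $\preceq$ and mutual independence.
It also sends constants to constants, since these are the vectors independent
of themselves.

Our aim is to recover the sample points. The idea is to reveal a coin on an
event $A$ only. For a sampling map, this discloses the coin at the sample
points lying in $A$, and at no others.

\subsection{Around the image of a coin}

\begin{lemma}[\cite{ZY}]\label{lem-ZY}
Let $U,V,S$ be pairwise independent discrete vectors, each a function of the
other two. Then they are uniform on finite sets of the same cardinality.
\end{lemma}

\begin{proof}
Let $u,v$ be values of $U,V$, and $s$ the corresponding value of $S$. The
events $\{U=u,V=v\}$, $\{U=u,S=s\}$ and $\{V=v,S=s\}$ coincide. Independence
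then gives $P(U=u)=P(V=v)$ for all $u,v$. The three vectors play symmetric
roles.
\end{proof}

Apply this to the images of $U$, $V$ and $U+V$, where $U,V$ are independent
coins. Since some coin is independent of any two given ones, there is an
integer $q$ such that the image of every coin is uniform on $q$ values.

If $Y\in\Gamma_f$ and $V$ is a coin independent of $Y$, then $(Y,V)$ is
equivalent to a list of coins:
\begin{equation}\label{eq-coins}
(Y,V)\sim\big(V,\ (V+\ind_{\{Y=y\}})_y\big).
\end{equation}
If $q=1$, every $Y'$ is therefore constant, and $\Phi$ is the sampling map of
size $0$. We assume from now on that $q\ge2$.

Let $A\subset\Omega$ be an event and $U$ a coin independent of $A$. Let
$\mathcal V_U$ be the set of the $q$ values of $U'$. We have
\[
(\ind_A)'\preceq(\ind_A,U\ind_A)'\preceq\big((\ind_A)',U'\big),
\qquad U'\perp(\ind_A)'.
\]
Write $(\ind_A,U\ind_A)'=F((\ind_A)',U')$, and let $\xi^U_A$ be the partition
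of $\mathcal V_U$ into the level sets of $F((\ind_A)',\cdot)$. This is a random
partition, and it is a function of $(\ind_A)'$. The symbol $\vee$ denotes the
common refinement of partitions.

\begin{lemma}\label{lem-xi}
$(i)$ Let $X\in\Gamma_f$ have cells $A_1,\dots,A_r$, and let $U\perp X$ be a
coin. Almost surely, the partitions $\xi^U_{A_1},\dots,\xi^U_{A_r}$ are
mutually independent under the uniform law on $\mathcal V_U$, and
\[
\xi^U_{\bigcup_{j\in J}A_j}=\bigvee_{j\in J}\xi^U_{A_j}
\qquad\text{for all }J\subset\{1,\dots,r\}.
\]
$(ii)$ The number of blocks of $\xi^U_A$ does not depend on the coin
$U\perp\ind_A$.
\end{lemma}

\begin{proof}
$(i)$ Condition on a cell of $X'$, and let $A$ be a union of cells of $X$. Then
$U'$ is uniform, $\xi^U_A$ is fixed, and by \textbf{[Q1]} the vector
$(X,U\ind_A)'$ is equivalent to the block of $\xi^U_A$ containing $U'$. The
formula for unions thus follows from
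$(X,U\ind_{A\cup B})\sim(X,U\ind_A,U\ind_B)$.

Next, take a coin $V\perp(X,U)$ and set $S_1=U\ind_A+V\ind_{A^c}$ and
$S_2=V\ind_A+U\ind_{A^c}$. The vectors $X,S_1,S_2$ are mutually independent,
and
\[
(X,U\ind_A)\preceq(X,S_1),\qquad (X,U\ind_{A^c})\preceq(X,S_2).
\]
Hence $(X,U\ind_A)'$ and $(X,U\ind_{A^c})'$ are independent given $X'$. With
$A=A_j$, this says that $\xi^U_{A_j}$ is independent of
$\bigvee_{l\ne j}\xi^U_{A_l}$, for every $j$.

$(ii)$ Suppose first that $\ind_A,U,V$ are mutually independent. Given a cell
of $(\ind_A)'$, the three vectors $(\ind_A,S\ind_A)'$, for $S=U,V,U+V$, satisfy
the assumptions of Lemma~\ref{lem-ZY}. They have therefore the same number of
values. In general, compare $U$ and $V$ with a coin independent of
$(\ind_A,U,V)$.
\end{proof}

We say that $A$ is \emph{vacant} at $\omega'\in\Omega'$ if $\xi^U_A(\omega')$
has a single block, and \emph{occupied} otherwise. The event
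$\Vac(A)\subset\Omega'$ on which $A$ is vacant is a union of cells of
$(\ind_A)'$. By Lemma~\ref{lem-xi}, it does not depend on $U$, and
\begin{equation}\label{eq-vac}
\Vac(A\cup B)=\Vac(A)\cap\Vac(B).
\end{equation}
The event $\Omega$ is always occupied, since $\xi^U_\Omega$ has $q$ blocks. The
common refinement of $r$ independent nontrivial partitions has at least $2^r$
blocks. Consequently, the number of occupied cells of any $X\in\Gamma_f$ lies
between $1$ and $\log_2q$.

\begin{lemma}\label{lem-vac}
If $P(B)=1/2$, then $\Vac(B)$ is either null or a single cell of $(\ind_B)'$.
\end{lemma}

\begin{proof}
We have to show that $(\ind_B)'$ is constant on $\Vac(B)$. Choose $k$ with
$2^{k-2}\ge2\log_2q$, and split $B$ into events $B_j$ of probability $2^{-k}$.
The vector $(\ind_B)'$ is a function of the $(\ind_{B_j})'$. By~\eqref{eq-vac},
it is thus enough to prove constancy when $P(B)=2^{-k}$.

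Let $Y$ have $2^k$ equiprobable cells, one of them being $B$. Let $E_1,E_2$ be
two cells of $Y'$ contained in $\Vac(B)$. At most $2^{k-2}$ cells of $Y$ are
occupied on $E_1$ or on $E_2$, and $B$ is not one of them. Label the cells of
$Y$ bijectively by $\{0,1\}^k$, in such a way that $B$ receives $(1,\dots,1)$
and all these occupied cells receive labels beginning with $(0,0)$. The
coordinates of the label are independent coins $U_1,\dots,U_k$. Put
$F_i=\Vac(\{U_i=1\})$. By~\eqref{eq-vac},
\[
E_1\cup E_2\subset F_1\cap F_2 .
\]
Now $\ind_B=U_1\cdots U_k$ is a function of the vectors $(U_1,U_lU_1)$,
$l\neq1$. On $F_1$, the image of each of these is a function of $U_1'$, by
definition of vacancy. So $(\ind_B)'$ is a function of $U_1'$ on $F_1$, and
likewise a function of $U_2'$ on $F_2$. Since $F_i$ is a union of cells of
$U_i'$, the vectors $U_1'$ and $U_2'$ remain independent given $F_1\cap F_2$.
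Hence $(\ind_B)'$ is constant on $F_1\cap F_2$, and takes the same value on
$E_1$ and $E_2$.
\end{proof}

\subsection{Around the sample points}

Let $n$ be the largest integer such that some $X\in\Gamma_f$ has $n$ occupied
cells with positive probability. Such an $X$ is called \emph{maximal}. We know
that $n\ge1$ and $2^n\le q$.

A \emph{representation} of a finitely valued vector $Y$ is a list
$(Y_1,\dots,Y_n)$ of independent copies of $Y$, defined on $\Omega'$, such that
$f(Y)'\sim(f(Y_1),\dots,f(Y_n))$ for every function $f$.

\begin{proposition}\label{prop-rep}
Let $X$ be maximal and let $U\perp X$ be a coin. Every finitely valued vector
$Y\perp(X,U)$ has a representation. If it has at least $n$ cells, it is
maximal.
\end{proposition}

\begin{proof}
Call a vector \emph{free} if it is finitely valued and independent of $(X,U)$,
and write $\xi=\xi^U$. Fix a cell $E$ of $X'$ on which $n$ cells
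$A_1,\dots,A_n$ of $X$ are occupied. Let $\tau_i$ be the value of $\xi_{A_i}$
on $E$. The $\tau_i$ are deterministic, nontrivial and mutually independent
partitions of $\mathcal V_U$.

\emph{Step 1: construction.} Let $Y$ be free, and apply Lemma~\ref{lem-xi} to
$(X,Y)$. At each point of $E$, every $A_i$ contains an occupied cell
$A_i\cap\{Y=y_i\}$. By definition of $n$, no other cell of $(X,Y)$ is occupied.
Hence $\xi_{A_i\cap\{Y=y_i\}}=\tau_i$, and
\begin{equation}\label{eq-marks}
\xi_{\{Y\in S\}}=\bigvee_{i:\,y_i\in S}\tau_i
\qquad\text{for every set $S$ of values of $Y$.}
\end{equation}
The event that some list $(y_1,\dots,y_n)$ satisfies~\eqref{eq-marks} is a
union of cells of $Y'$, and it contains $E$. Since $Y'\perp X'$, every cell of
$Y'$ meets $E$. This event is therefore the whole of $\Omega'$. The list is
unique, because $y_i\in S$ if and only if $\xi_{\{Y\in S\}}$ refines $\tau_i$.
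Denote it by $TY=(T_1Y,\dots,T_nY)$. For every free $Y$, we obtain
\begin{equation}\label{eq-T}
TY\preceq Y',\qquad T_if(Y)=f(T_iY),\qquad
\Vac(\{Y\in S\})=\bigcap_i\{T_iY\notin S\}.
\end{equation}

\emph{Step 2: coins.} Let $V_1$ be a free coin. Extend it to a free vector
$(V_1,\dots,V_{n+1})$ of independent coins. For nonzero
$\lambda\in\FF_2^{n+1}$, put $V_\lambda=\sum_j\lambda_jV_j$. These coins are
pairwise independent. By~\eqref{eq-T}, so are the random vectors
$TV_\lambda=\sum_j\lambda_jTV_j$ of $\FF_2^n$. By Lemma~\ref{lem-ZY}, the
latter are uniform on sets of one cardinality $s\le2^n$.

Any $n+1$ vectors of $\FF_2^n$ are linearly dependent. So for some
$\lambda\ne0$, the event $\{TV_\lambda=0\}$ has positive probability,
necessarily $1/s$. This event is $\Vac(\{V_\lambda=1\})$, whose probability is
then $1/q$ by Lemma~\ref{lem-vac}. Thus $2^n\le q=s\le2^n$. It follows that
$TV_1$ is uniform on $\FF_2^n$ and that $TV_1\sim V_1'$.

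\emph{Step 3: $TY\sim Y'$ for every free $Y$.} Take a coin $V\perp(X,U,Y)$. The
coins in~\eqref{eq-coins} are free. By \textbf{[Q1]}, Step~2 and~\eqref{eq-T},
we get $(Y',V')\preceq(TY,V')$. Since $V'\perp Y'$ and $TY\preceq Y'$,
\[
H(Y'\,|\,TY)=H(Y'\,|\,TY,V')=0 .
\]
The same conclusion applies to each of the free vectors $f(Y)$.

\emph{Step 4: the law of $TY$.} Take $\zeta\perp(X,U)$ and intervals $J_y$ as
in (F). Let $Z_k$ be the vector of the first $k$ binary digits of $\zeta$, so
that $(Y,Z_k)$ is free. The images of the digits are mutually independent. By
Step~2, $T_1Z_k,\dots,T_nZ_k$ are thus independent and uniform on $\{0,1\}^k$.
If the dyadic interval coded by $Z_k$ lies in $J_y$, then $Y=y$.
By~\eqref{eq-T}, the same implication holds for $T_iZ_k$ and $T_iY$. Hence
\[
P'(T_1Y=y_1,\dots,T_nY=y_n)\ \ge\ \prod_{i=1}^n\big(P(Y=y_i)-2^{1-k}\big)_+ .
\]
Let $k\to\infty$. Both sides then sum to one over $(y_1,\dots,y_n)$, so
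equality holds. Thus $TY$ is a representation of $Y$.

Finally, if $Y$ has at least $n$ cells, the $T_iY$ are distinct with positive
probability. Then $Y$ is maximal by~\eqref{eq-T}.
\end{proof}

\begin{theorem}\label{th-qual}
A map $\Phi:\Gamma_f\to\Gamma'$ satisfies \textbf{\upshape[Q1]} and
\textbf{\upshape[Q2]} if and only if it is a sampling map.
\end{theorem}

\begin{proof}
Assume \textbf{[Q1]}, \textbf{[Q2]} and $q\ge2$. Fix a maximal $X_0$ and a coin
$U_0\perp X_0$. Given $Y\in\Gamma_f$, choose $X\perp(X_0,U_0,Y)$ with $n$
cells, and then a coin $U\perp(X,Y)$. By Proposition~\ref{prop-rep}, $X$ is
maximal. By the same proposition applied to $(X,U)$, the vector $Y$ has a
representation.

Regard $Y$ as taking its values in the set of its cells, and let
$\mathcal R(Y)$ be the set of its representations. It is nonempty. It is also
finite, since its elements are functions of $Y'$, which has finitely many
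cells. For $Y\preceq Z$, merging cells gives a map
$\mathcal R(Z)\to\mathcal R(Y)$, and these maps are compatible. An inverse
system of nonempty finite sets over a directed set has a nonempty limit. We may
thus choose all the representations $(Y_1,\dots,Y_n)$ consistently.

For an event $A$ that is a union of cells of $Y$, let $\theta_i(A)$ be the
event that the cell $Y_i$ lies in $A$. By consistency, $\theta_i$ is a
well-defined, measure-preserving Boolean homomorphism. Identify $\Omega$ with
$\{0,1\}^{\mathbb N}$ under the uniform product law. Define
$T_i:\Omega'\to\Omega$ by taking as its $j$th coordinate the indicator of
$\theta_i(\{\omega_j=1\})$. The $T_i$ are independent with law $P$. The
equality $\theta_i(A)=T_i^{-1}(A)$ holds for cylinders, hence for all events by
approximation. Therefore $Y_i=Y\circ T_i$ for all $Y$. The converse was noted
in Section~\ref{sec-def}.
\end{proof}

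\begin{corollary}\label{cor-scale}
Let $c>0$, and let $\Phi:\Gamma\to\Gamma'$ satisfy $I(X';Y')=c\,I(X;Y)$ for all
$X,Y$. Then $c$ is an integer and $\Phi$ is a sampling map of size $c$.
\end{corollary}

\begin{proof}
Taking $Y=X$ shows that entropies are multiplied by $c$. So are then the joint
and conditional entropies of two vectors. For $Z=(X,Y)$, this gives
$X',Y'\preceq Z'$ and $H(X',Y')=H(Z')$, which is \textbf{[Q1]}. Property
\textbf{[Q2]} is clear. On $\Gamma_f$, the map $\Phi$ thus agrees with a
sampling map, whose size must be $c$. Both maps are continuous for $D^E$, so
they agree on $\Gamma$.
\end{proof}

\section{Isometries of the divergences and of their normalized versions}
\label{sec-iso}

A divergence provides one relation between the three numbers $H(X)$, $H(Y)$ and
$I(X;Y)$. To obtain more relations, we shall raise the entropy of a vector
while leaving its mutual information with every fixed vector almost unchanged.
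The point is to do this in a way that an isometry has to respect.

\subsection{Around chains of small steps}

The first two lemmas hold on any probability space.

\begin{lemma}\label{lem-step}
Let $A$ be a cell of $U$ with $P(A)\ge p$, and suppose that $D=D^E(U,V)$
satisfies $0<D<p^2/4$. Then $V$ has a cell $B$ such that
\[
P(A\triangle B)\le\frac{2D}{\log\big(p^2/(4D)\big)}.
\]
\end{lemma}

\begin{proof}
Summing over the cells $\tilde A$ of $U$ and $\tilde B$ of $V$, we have
\[
D=\sum_{\tilde A,\tilde B}P(\tilde A\cap\tilde B)
\left(\log\frac{P(\tilde A)}{P(\tilde A\cap\tilde B)}
+\log\frac{P(\tilde B)}{P(\tilde A\cap\tilde B)}\right),
\]
where all the logarithms are nonnegative. Choose $B$ maximizing $r=P(A\cap B)$,
and put $x=P(A\setminus B)$ and $y=P(B\setminus A)$. From $\log t\ge1-1/t$, we
get $D\ge P(A)\log(P(A)/r)\ge x$, so that $r\ge p/2$. We then get
$D\ge r\log(P(B)/r)\ge py/2$. Thus $x,y\le2D/p$, while $P(A),P(B)\ge p/2$. The
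same sum also gives
\[
D\ge x\log\frac{P(A)}x\ge x\log\frac{p^2}{4D},\qquad
D\ge y\log\frac{P(B)}y\ge y\log\frac{p^2}{4D}.
\]
It remains to add these two inequalities.
\end{proof}

We write $V_k\wto V$ when $I(V_k;Y)\to I(V;Y)$ for every vector $Y$ of finite
entropy.

\begin{lemma}\label{lem-chain}
Let $L>0$. Suppose that for all large $k$ there is a chain
$V=V_{k,0},\dots,V_{k,k}=V_k$ of vectors of finite entropy with
$D^E(V_{k,j-1},V_{k,j})\le L/k$ for all $j$. Then $V_k\wto V$.
\end{lemma}

\begin{proof}
Let $A$ be a cell of $V$. Put $p=P(A)/2$ and
$\varepsilon_k=2L/\log(p^2k/(4L))$, and take $k$ so large that
$0<\varepsilon_k\le p$. Follow $A$ along the chain by means of
Lemma~\ref{lem-step}. Each step changes the current cell by an event of
probability at most $\varepsilon_k/k$, so its probability stays at least $p$.
We end with a cell $A_k$ of $V_k$ such that
$P(A\triangle A_k)\le\varepsilon_k\to0$.

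Now fix $Y$ and $0<\varepsilon<1/e$. Choose finitely many cells $A$ of $V$
whose union has probability greater than $1-\varepsilon$. Let $\hat V$ be
obtained from $V$ by merging all the other cells. Define $\hat V_k$ from $V_k$
likewise, keeping the corresponding cells $A_k$, which are distinct for large
$k$. By Fano's inequality $D^E(\hat V_k,\hat V)\to0$, so
$I(\hat V_k;Y)\to I(\hat V;Y)$. For large $k$, the merged part $R_k$ has
probability at most $\varepsilon$. With $\varphi(t)=-t\log t$, we then have
\[
0\le I(V_k;Y)-I(\hat V_k;Y)\le P(R_k)\,H(Y|R_k)
\le\sum_y\varphi\big(\min(\varepsilon,P(Y=y))\big),
\]
where $H(Y|R_k)$ is the entropy of $Y$ given the event $R_k$. The same bound
holds for $I(V;Y)-I(\hat V;Y)$. Since $H(Y)<\infty$, the last sum tends to $0$
with $\varepsilon$ by dominated convergence.
\end{proof}

\begin{proposition}\label{prop-raise}
Let $\Phi$ be an isometry of $\delta^\mu$ with $\mu$ satisfying
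\textbf{\upshape[M1]}, or an isometry of $\Delta^\mu$ with $\mu$ satisfying
\textbf{\upshape[M2]}. For each $X$ in its domain and each $t>H(X)$, there are
a sequence $(X_k)$ and a finite number $\phi_X(t)\ge H(X')$ such that
\[
H(X_k)=t,\qquad H(X_k')\to\phi_X(t),\qquad X_k\wto X,\qquad X_k'\wto X'.
\]
\end{proposition}

\begin{proof}
Put $b=t-H(X)$. For large $k$, take binary variables $B_{k,1},\dots,B_{k,k}$ of
entropy $b/k$ such that $X,B_{k,1},\dots,B_{k,k}$ are mutually independent. Set
$X_{k,j}=(X,B_{k,1},\dots,B_{k,j})$ and $X_k=X_{k,k}$. Then $H(X_k)=t$, and
$X_k\wto X$ by Lemma~\ref{lem-chain}. We check that the image chain also has
steps $O(1/k)$. For two vectors with entropies $m\le M$ and mutual information
$I$, we use
\[
D^E=(M-m)+2(m-I),\qquad \Delta^\mu=(\mu(m,M)-m)+(m-I).
\]
\begin{itemize}
\item \emph{Case of $\Delta^\mu$.} By \textbf{[M2]},
$D^E\le2\Delta^\mu/\kappa$. Each step of the original chain has
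$\Delta^\mu\le b/k$, so each step of the image chain has
$D^E\le2b/(\kappa k)$.

\item \emph{Case of $\delta^\mu$.} If two vectors have
$\delta=\delta^\mu\le\kappa/4$, then $\mu(m,M)=I/(1-\delta)\le2m$. By
\textbf{[M1]},
\[
\kappa\min(M-m,m)+(m-I)\le\delta\,\mu(m,M)\le2\delta m<\kappa m .
\]
The minimum is therefore $M-m$, and $D^E\le4\delta m/\kappa$. Each step of the
original chain has $\delta^\mu\le b/(kH(X))$. With $\lambda=4b/(\kappa H(X))$,
we obtain for large $k$
\[
D^E(X'_{k,j-1},X'_{k,j})\le\frac\lambda k\,H(X'_{k,j-1}).
\]
By induction, $H(X'_{k,j})\le(1+\lambda/k)^jH(X')\le e^\lambda H(X')$. The
steps are thus at most $\lambda e^\lambda H(X')/k$.
\end{itemize}
In both cases $X_k'\wto X'$ by Lemma~\ref{lem-chain}, and $H(X_k')$ is bounded.
Pass to a subsequence along which it converges. The limit is at least $H(X')$,
since $H(X_k')\ge I(X_k';X')\to H(X')$.
\end{proof}

In what follows, one such sequence is fixed for each pair $(X,t)$.

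\subsection{Normalized divergences}

\begin{theorem}\label{th-nib}
Let $\mu$ satisfy \textbf{\upshape[M1]}. A map $\Phi:\Gamma_+\to\Gamma'_+$ is
an isometry of $\delta^\mu$ if and only if it is a sampling map whose size
$n\ge1$ satisfies
\begin{equation}\label{eq-hom}
\mu(nt,nu)=n\,\mu(t,u)\qquad\text{for all }t,u>0 .
\end{equation}
\end{theorem}

\begin{proof}
Sufficiency is clear. Let $\Phi$ be an isometry, and put $c_X=H(X')/H(X)$. Take
the sequences $(X_k)$ and $(Y_l)$ attached to $(X,t)$ and $(Y,u)$. In the
equality $\delta^\mu(X_k,Y_l)=\delta^\mu(X_k',Y_l')$, let first $k\to\infty$
and then $l\to\infty$. This gives
\[
\frac{I(X;Y)}{\mu(t,u)}=\frac{I(X';Y')}{\mu(\phi_X(t),\phi_Y(u))}
\qquad\text{for }t>H(X),\ u>H(Y).
\]
With $Y=X$ and $u=t$, we find $\phi_X(t)=c_Xt$. We also see that $I(X;Y)=0$
implies $I(X';Y')=0$. If $I(X;Y)>0$, put $\rho=I(X';Y')/I(X;Y)$. Then
$\mu(c_Xt,c_Yu)=\rho\,\mu(t,u)$ for all large $t,u$. Using this twice, together
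with the symmetry of $\mu$, we get for large $s$
\[
c_Xc_Ys=\mu(c_Xc_Ys,\,c_Yc_Xs)=\rho\,\mu(c_Ys,c_Xs)
=\rho\,\mu(c_Xs,c_Ys)=\rho^2s .
\]
In all cases, therefore,
\begin{equation}\label{eq-geo}
I(X';Y')=\sqrt{c_Xc_Y}\;I(X;Y).
\end{equation}

Now let $X\perp Y$ and $Z=(X,Y)$. By~\eqref{eq-geo}, the inequality
$I(X';Z')\le H(X')$ means $c_Z\le c_X$. Likewise $c_Z\le c_Y$. Since
$X'\perp Y'$, we also have $I(X';Z')+I(Y';Z')\le H(Z')$, that is,
\[
\sqrt{c_X}\,H(X)+\sqrt{c_Y}\,H(Y)\le\sqrt{c_Z}\,\big(H(X)+H(Y)\big).
\]
Hence $c_X=c_Y=c_Z$. Some coin is independent of any two given vectors, so
$c_X$ is a constant $c$. After setting $\Phi(\cst)=\cst$, we conclude
from~\eqref{eq-geo} and Corollary~\ref{cor-scale} that $\Phi$ is a sampling map
of size $n=c$. Condition~\eqref{eq-hom} follows by considering vectors
$X\preceq Y$ with prescribed entropies.
\end{proof}

\begin{remark}
Theorem~\ref{th-nib} is not a formal consequence of the Shannon inequalities.
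Replace vectors by sets of finite positive measure, with $H(A)=|A|$ and
$I(A;B)=|A\cap B|$. The map $A\mapsto A\times[0,c]$ multiplies all these
quantities by an arbitrary real $c>0$. The map $A\mapsto A\times[0,1/|A|]$
preserves the analogue of $d^I$, although all its images have the same measure.
\end{remark}

\begin{remark}
The assumption of Theorem~\ref{th-nib} says nothing about the relation between
$(X_1,X_2)'$ and $(X_1',X_2')$. The conclusion gives, for instance,
$I(Y';X_2'|X_1')=n\,I(Y;X_2|X_1)$. In the prediction framework of \cite{CDR}, a
recoding that preserves the normalized divergence thus also preserves every
step of an ascending selection of covariables based on it.
\end{remark}

\subsection{Non-normalized divergences}

\begin{theorem}\label{th-ib}
Let $\mu$ satisfy \textbf{\upshape[M2]}. A map $\Phi:\Gamma\to\Gamma'$ is an
isometry of $\Delta^\mu$ if and only if it is a randomized sampling map with
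$\EE N=1$ whose index $W$ satisfies
\begin{equation}\label{eq-trans}
\mu\big(t+H(W),u+H(W)\big)=\mu(t,u)+H(W)\qquad\text{for all }t,u\ge0 .
\end{equation}
\end{theorem}

\begin{proof}
Sufficiency follows from~\eqref{eq-rand}. Let $\Phi$ be an isometry. Put
$W=\Phi(\cst)$ and $e_X=H(X')-H(X)$, so that $e_{\cst}=H(W)$.

\emph{Step 1: $\Phi$ preserves $D^E$.} The iterated limit of the previous proof
now gives
\[
\mu(t,u)-I(X;Y)=\mu(\phi_X(t),\phi_Y(u))-I(X';Y').
\]
With $Y=X$ and $u=t$, we find $\phi_X(t)=t+e_X$. Putting
$\rho=I(X';Y')-I(X;Y)$, we have $\mu(t+e_X,u+e_Y)=\mu(t,u)+\rho$ for all large
$t,u$. Hence, for large $s$,
\[
s+e_X+e_Y=\mu(s+e_Y,s+e_X)+\rho=s+2\rho .
\]
So $\rho=(e_X+e_Y)/2$, and it follows that
\begin{equation}\label{eq-e}
H(X'|Y')=H(X|Y)+\frac{e_X-e_Y}2,\qquad H(X',Y')=H(X,Y)+\frac{e_X+e_Y}2 .
\end{equation}
In particular $\Phi$ preserves $D^E$, and $X\mapsto e_X$ is continuous.

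\emph{Step 2: $e_X$ is constant.} By~\eqref{eq-e}, $X\preceq Z$ implies
$e_Z\le e_X$. Moreover $0\le I(W;X')=(e_{\cst}+e_X)/2$. Thus
$|e_X|\le e_{\cst}$ for all $X$.

Let $X\perp Y$ and $Z=(X,Y)$. For $D^E$, both $X$ and $Y$ lie between $\cst$
and $Z$, in the sense that the triangular inequality is an equality. Similarly,
both $\cst$ and $Z$ lie between $X$ and $Y$. The same holds for the images,
and~\eqref{eq-between} gives $(W,Z')\sim(X',Y')$. By~\eqref{eq-e},
\[
e_Z-e_{\cst}=(e_X-e_{\cst})+(e_Y-e_{\cst}).
\]
For independent coins $U,V$, we have $(U,U+V)\sim(V,U+V)$, so $e_U=e_V$. If $Z$
is a list of $k$ independent coins beginning with $U$, then
$e_Z-e_{\cst}=k(e_U-e_{\cst})$. The left-hand side is bounded, so
$e_U=e_{\cst}$ and $e_Z=e_{\cst}$. By monotonicity, $e_X=e_{\cst}$ for every
function $X$ of such a list. By density, this holds on all of $\Gamma$.

\emph{Step 3: conclusion.} Equation~\eqref{eq-e} now reads $H(X'|Y')=H(X|Y)$
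and $H(X',Y')=H(X,Y)+H(W)$. Therefore $W\preceq X'$ for all $X$, the property
\textbf{[Q1]} holds, and $I(X';Y'|W)=I(X;Y)$. Conditionally on each cell of
$W$, the restriction of $\Phi$ to $\Gamma_f$ satisfies \textbf{[Q1]} and
\textbf{[Q2]}. By Theorem~\ref{th-qual}, $\Phi$ agrees on $\Gamma_f$ with a
randomized sampling map of index $W$. For a coin $U$, we have
$\log2=H(U'|W)=\EE N\cdot\log2$, so $\EE N=1$. Both maps preserve $D^E$, hence
they agree on $\Gamma$. Finally, \eqref{eq-trans} follows
from~\eqref{eq-rand}.
\end{proof}

We can now list the isometries of the examples.

\begin{corollary}
For $0<\alpha<1$, the isometries are exactly the following maps.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|l|l|}
\hline
Example & Normalized & Non-normalized\\ \hline
$d^E$ and $D^E$ & sampling, any $n\ge1$ & randomized sampling, $\EE N=1$\\ \hline
$d^I$ and $D^I$ & sampling, any $n\ge1$ & randomized sampling, $\EE N=1$\\ \hline
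$C^{S,\alpha}$ & sampling, any $n\ge1$ & randomized sampling, $\EE N=1$\\ \hline
$C^{R,\alpha}$ & sampling, any $n\ge1$ & sampling, $n=1$\\ \hline
$C^{P,\alpha}$, $C^{D,\alpha}$ & sampling, any $n\ge1$ &
 not treated (Remark~\ref{rem-PD})\\ \hline
\eqref{eq-mean} with $g=\exp$ & sampling, $n=1$ &
 randomized sampling, $\EE N=1$\\ \hline
\end{tabular}
\end{center}
\end{corollary}

\begin{proof}
The first row reduces to $C^{S,1/2}$ by~\eqref{eq-ES}. All the means except the
last are homogeneous, so~\eqref{eq-hom} holds for every $n$. For $g=\exp$,
$n\ge2$ and $t\ne u$, Jensen's inequality gives $\mu(nt,nu)>n\mu(t,u)$.
Condition~\eqref{eq-trans} always holds for the maximum, for $g(x)=x$ and for
$g=\exp$. For $g(x)=\sqrt x$ and $t>0$,
\[
\mu(w,t+w)-\mu(0,t)-w=2\alpha(1-\alpha)\big(\sqrt{w(t+w)}-w\big),
\]
which vanishes only at $w=0$. In that case $W$ is constant and $N=1$.
\end{proof}

\begin{remark}\label{rem-PD}
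For $C^{P,\alpha}$ and $C^{D,\alpha}$ with $\alpha>0$, we have $\mu(0,M)=0$.
The non-normalized divergence between a constant and any vector is then zero,
\textbf{[M2]} fails, and Theorem~\ref{th-ib} does not apply.
\end{remark}

\section{Bijective framework}\label{sec-bij}

For bijections, no assumption on the complexity term is needed. On $\Gamma_+$,
every NIB-divergence takes the value $1$ exactly at the independent pairs, and
this single value is enough. The statement is the counterpart of Uhlhorn's
theorem \cite{Uh}, with independence in place of orthogonality.

\begin{corollary}
Let $\Omega'$ also be standard and without atoms. Let
$\Phi:\Gamma_+\to\Gamma'_+$ be a bijection such that $X\perp Y$ if and only if
$X'\perp Y'$. Then there is an isomorphism of probability spaces
$T:\Omega'\to\Omega$ such that $X'\sim X\circ T$ for all $X$. In particular,
this holds for every bijection preserving a NIB-divergence, whatever its
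complexity term.
\end{corollary}

\begin{proof}
Set $\Phi(\cst)=\cst$. Li \cite[Section~II]{Li} observed that $X\preceq Y$ if
and only if every $U\in\Gamma$ independent of $Y$ is independent of $X$. We
recall the argument for the nontrivial direction. If $X\not\preceq Y$, choose
$x,y$ with $p=P(X=x|Y=y)\in(0,1)$. Let $U$ be equal to $\ind_{\{X=x\}}$ on
$\{Y=y\}$, and elsewhere to a Bernoulli variable of parameter $p$ independent
of $(X,Y)$. Then $U\perp Y$, but $P(U=1|X=x)>p$.

Hence $\Phi$ is an isomorphism for the order $\preceq$, and it preserves least
upper bounds. In particular \textbf{[Q1]} holds, and by Theorem~\ref{th-qual},
$\Phi$ is a sampling map on $\Gamma_f$. The minimal elements of $\Gamma_+$ are
the vectors with two cells. So the image of a coin has two cells, the size is
$1$, and $X'\sim X\circ T$ on $\Gamma_f$. Every $X\in\Gamma$ is the least upper
bound of the indicators of its cells, so this relation extends to $\Gamma$.
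Since $\Phi$ is onto, every event of $\Omega'$ is of the form $T^{-1}(A)$. As
both spaces are standard, $T$ is an isomorphism.
\end{proof}

\end{document}
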